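# On the Optimal Error of Making a Stochastic Classifier Deterministic

Claude

*Autonomous unpublished manuscript*

## Abstract

Cotter, Narasimhan and Gupta showed that hashing turns a stochastic classifier into a deterministic one that approximately preserves $m$ rate metrics. Their upper bound is an $\ell^2$ norm of the point masses, whereas their lower bound involves a single point mass. We fit the hash function to $n$ labeled examples. In the resulting bound, each squared mass $p^2$ is replaced by $\min\{p^2,p/n\}$, at the price of an explicit rounding term that depends only on the heaviest points. We also prove a lower bound of the same form. When the classifier's fractional probabilities stay away from $0$ and $1$, the two bounds determine the optimal worst-case error up to constants, for every finite data distribution, every $m$ and every $n$. For arbitrary classifiers they match when $n=0$ and when $n$ is large. In between, they differ by at most a factor logarithmic in the smallest nonzero prediction variance.

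## 1 Introduction

Training under fairness or other rate constraints often produces a stochastic classifier, while deployment usually calls for a deterministic one. Cotter et al. [1] asked how well the rates can survive this conversion. Their main theorem compares the classifier's output with a threshold obtained from a pairwise independent hash of the input. If the clusters being hashed have masses $p_c$ and prediction variances $v_c$, then with probability $1-\delta$ all $m$ metrics change by at most about $\sqrt{(m/\delta)\sum_c v_cp_c^2}$. Their lower bound is of order $\max_x v_xp_x$.

Related rounding schemes have since been used for individual fairness [2], multi-distribution learning [3], robust learning [4] and multicalibration [5, 6]. With more independence, Bernstein's inequality improves the guarantee to order

$$\ln(em/\delta)\max_c p_c+\Big(\ln(em/\delta)\sum_c v_cp_c^2\Big)^{1/2}.\tag{1}$$

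The $\ell^2$ norm remains. If the metrics are known *exactly*, one can use discrepancy theory instead. Spencer's theorem [7] gives $O(\sqrt m\max_cp_c)$. The recent solution of the Komlós problem [8, 9] refines this, and extends to unbiased multicolor rounding [10]. Upper bounds that depend on the largest entries of each row appear in [11]. These results leave open the optimal error for a given distribution and classifier, particularly when the metrics must be estimated from data.

Our first contribution, in Section 2.1, is a lower bound for every sample size. Our second, in Section 2.2, is an improved hashing theorem. It keeps the classifier, the clustering and the overlapping metric subsets of [1], and changes only how the hash function is drawn. Our third, in Section 2.3, shows that the two bounds meet once the heaviest points are thresholded. Section 3 addresses running time and storage. Table 1 illustrates the results.

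The idea of balancing known quantities while staying random in all other directions comes from dependent rounding [12] and experimental design [13]. We need a version that is sharp for arbitrary masses and variances, and we build it on a lemma from [9].

**Table 1:** Order of the error for the uniform distribution on $N\ge m$ points, with $f\equiv1/2$ and constant $\delta$.

| Result | Information about the metrics | Error |
|---|---|---|
| Lower bound of [1] | any | $1/N$ |
| Hashing [1] | none | $\sqrt{m/N}$ |
| Independent rounding, Eq. (1) | none | $\sqrt{\ln(em)/N}$ |
| Spencer [7] | exact | $\sqrt m/N$ |
| This paper, upper and lower bound | $n$ examples | $\sqrt m/N+\sqrt{\ln(em)/(N+n)}$ |

## 2 Stochastic Classifiers and Mass Profiles

We use the setting of [1]. A stochastic classifier is a map $f:\mathcal X\to[0,1]$. Metric $i\in[m]$ consists of a binary loss $\ell_i$, a subset $\mathcal X_i$ of positive probability, and its own conditional label distribution. Let $\mathcal D_i$ be the data distribution conditioned on $\mathcal X_i$, and let $b_i(x)=\mathbb E[\ell_i(1,y)-\ell_i(0,y)\mid x]\in[-1,1]$. Replacing $f$ by a deterministic $\hat f$ changes metric $i$ by

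$$\mathrm{err}_i(\hat f)=\big|\mathbb E_{x\sim\mathcal D_i}[b_i(x)(\hat f(x)-f(x))]\big|.$$

Throughout, $L=\ln(em)$, and $\lesssim,\gtrsim,\asymp$ hide only universal constants.

**Definition 1** (Profile). *Given finitely many masses $p_c$ with variances $v_c$, place intervals of lengths $v_c$ end to end from $0$, in order of decreasing $p_c$. The* profile *$\varphi$ is the right-continuous function equal to $p_c$ on the interval of $c$, and to $0$ after the last interval.*

Thus $\int\varphi^2=\sum_cv_cp_c^2$. Our bounds use a *rounding term* and a *statistical term*:

$$\Psi_m(\varphi)=\int_0^L\varphi+\max_{L\le K\le m}\Big(\ln\frac{em}{K}\int_L^K\varphi^2\Big)^{1/2},\qquad S_{m,n}(\varphi)=\Big(L\int_L^\infty\min\Big\{\varphi^2,\frac\varphi n\Big\}\Big)^{1/2}.$$

For $n=0$, the minimum is read as $\varphi^2$.

### 2.1 Lower Bound

Fix a finite $\mathcal X$, a data distribution, a classifier $f$, and one subset shared by all the metrics. Let $p(x)$ be the conditional mass of $x$, let $v(x)=f(x)(1-f(x))$, and let $\varphi$ be their profile. Assume $\varphi\not\equiv0$, and let $\gamma$ be the smallest nonzero value of $v$.

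A *procedure* is given all of these objects and the losses. It also receives $n$ independent draws from $p$, each carrying one label per metric, drawn independently given the instance. Its best achievable error is

$$R_{m,n}=\inf_{\text{procedures}}\ \sup_{m\text{ metrics}}\ \mathbb E\max_{i\in[m]}\mathrm{err}_i(\hat f).$$

**Theorem 1.** *There are $m$ metrics for which every deterministic $\hat f$ has $\max_i\mathrm{err}_i(\hat f)\gtrsim\Psi_m(\varphi)$. Moreover, for every $n\ge0$,*

$$R_{m,n}\gtrsim\Psi_m(\varphi)+\frac{S_{m,n}(\varphi)}{\ln(1/\gamma)}.$$

*The denominator can be dropped if $n=0$, or if $np(x)\ge\ln(1/\gamma)$ whenever $p(x)v(x)>0$.*

*Proof.* In Appendix A.1. □

Since $\Psi_m(\varphi)\ge\max_xp(x)v(x)$, this contains the lower bound of [1] up to a constant. It can be much stronger even for one metric. With $N$ equally likely points and $f\equiv1/(2N)$, it has order $1/N$ instead of $1/N^2$.

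### 2.2 Fitted Hashing

We now allow an arbitrary $\mathcal X$, an unknown data distribution, and a different subset for each metric. Let $\pi:\mathcal X\to\mathcal C$ be a finite clustering and let $k$ be a power of two. As in [1], a function $h:\mathcal C\to[k]$ defines the classifier

$$\hat f_h(x)=\mathbf 1\Big\{f(x)\ge\frac{2h(\pi(x))-1}{2k}\Big\}.$$

Let $\varphi_i$ be the profile of the masses $\Pr_{\mathcal D_i}\{\pi(x)=c\}$ with variances $\mathbb E_{\mathcal D_i}[f(x)(1-f(x))\mid\pi(x)=c]$.

**Theorem 2.** *Suppose that for each metric $i$ we are given $n\ge0$ i.i.d. labeled examples from $\mathcal D_i$, and a positive number $\tau_i\ge\varphi_i(0)$. Different metrics may share examples. From these, $f$, $\pi$ and the losses, one can draw $h:\mathcal C\to[k]$ with the following properties.*

*(a) For every $\delta\in(0,1)$, with $\Lambda=\ln(em/\delta)$, it holds with probability at least $1-\delta$ that for all $i\in[m]$,*

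$$\mathrm{err}_i(\hat f_h)-\frac1{2k}\ \lesssim\ \Lambda\tau_i+\Psi_m(\varphi_i)+\Big(\Lambda\int\min\Big\{\varphi_i^2,\frac{\varphi_i}n\Big\}\Big)^{1/2}.$$

*(b) Every $h(c)$ is uniform on $[k]$. Every fixed metric with profile $\varphi$, whether or not it is one of the $m$, satisfies $\mathbb E\big(\mathrm{err}(\hat f_h)-\tfrac1{2k}\big)_+^2\lesssim\int\varphi^2$.*

*Proof.* In Appendices A.2–A.4. □

Part (b) and Chebyshev's inequality recover Theorem 3 of [1] up to a constant. For part (a), the definition of $\Psi_m$ gives

$$\Psi_m(\varphi)\lesssim\min\Big\{\Big(L\int\varphi^2\Big)^{1/2},\ \sqrt m\,\varphi(0),\ \int\varphi\Big\}.$$

These three quantities correspond to independent rounding, Spencer's theorem and thresholding. In particular, with $\tau_i=\varphi_i(0)$, part (a) is never worse than (1) by more than a constant. Table 1 shows that it can be polynomially better.

The last term of (a) is at most $\sqrt{\Lambda/n}$ however many clusters there are, although $h$ is fitted to the sample. It can be far below both this value and (1). If only a small total mass $\eta$ lies on clusters much heavier than $1/n$, and the rest is spread thinly enough, the term is $O(\sqrt{\Lambda\eta/n})$.

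### 2.3 Thresholding + Hashing

Return to the setting of Section 2.1. The term $\Lambda\tau_i$ is wasteful when some heavy point has very little variance. The remedy is to threshold the points with $p(x)>\varphi(L)$ and apply fitted hashing to the rest.

**Theorem 3.** *For every finite data distribution, classifier $f$, $m\ge1$ and $n\ge0$,*

$$\Psi_m(\varphi)+\frac{S_{m,n}(\varphi)}{\ln(1/\gamma)}\ \lesssim\ R_{m,n}\ \lesssim\ \Psi_m(\varphi)+S_{m,n}(\varphi).$$

*In particular, for every $f$ and with no dependence on $\gamma$,*

$$R_{m,0}\asymp\int_0^L\varphi+\Big(L\int_L^\infty\varphi^2\Big)^{1/2},\qquad\lim_{n\to\infty}R_{m,n}\asymp\Psi_m(\varphi).$$

*Proof.* In Appendix A.5. □

This accounts for the gap in [1]. Apart from the heaviest points, the $\ell^2$ norm is the correct price of having no labeled data. A point starts to cost less once it is expected to appear in the sample. With unlimited data, only the first $m$ units of variance in the profile matter.

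Even then, the answer can be smaller than both classical bounds. Take $f\equiv\frac12$ and masses proportional to $1/(\sqrt j\ln(e^2m/j))$ for $j\in[m]$. Then $\Psi_m\asymp1/\sqrt m$, whereas (1) gives $\sqrt{L/m}$ and Spencer's bound gives $1/L$.

## 3 Time and Storage

The proof of Theorem 2 does not give an efficient sampler. An efficient one exists at the cost of at most a factor $\sqrt L$ in the rounding term alone.

**Theorem 4.** *If $\Psi_m(\varphi_i)$ is replaced by $(L\int_0^m\varphi_i^2)^{1/2}\le L\tau_i+\sqrt L\,\Psi_m(\varphi_i)$, then the $h$ of Theorem 2 can be drawn with an expected number of arithmetic operations polynomial in $m,n,k$ and $|\mathcal C|$.*

*In either version, for a given $\delta$, part (a) still holds if we store $h(c)$ only for clusters that appear at least twice in some metric's sample, and use a $2\lceil\Lambda\rceil$-wise independent hash elsewhere.*

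*Proof.* In Appendix A.6. □

## 4 Conclusions and Future Work

The cost of determinism consists of a rounding term, which no amount of data removes, and a statistical term, which decreases from the hashing bound to zero. Our optimality statements concern the worst $m$ metrics on a common subset. Particular metrics, such as those on disjoint groups, can be easier. Two questions remain: the exact dependence on $\gamma$ at intermediate sample sizes, and whether the full guarantee of Theorem 2 is achievable in polynomial time.

## A Proofs

### A.1 Lower Bound

Use the zero-one loss, so that label distributions realize every $b_i:\mathcal X\to[-1,1]$. Put $u=\min\{f,1-f\}$, so $v\le u\le2v$. Let $z(x)\in\{0,1\}$ indicate that $\hat f(x)\ne\mathbf 1\{f(x)>1/2\}$. After changing the sign of $b_i$ where $f>1/2$, we have $\mathrm{err}_i=|e_i|$ with

$$e_i=\sum_xb_i(x)p(x)(z(x)-u(x)).$$

Steps 1–3 give fixed metrics that defeat every $z$. Taking the best of these choices proves the first claim of Theorem 1.

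**Step 1: one metric.** Let $\theta=\frac12\int_0^1\varphi$. The points with $p\ge\theta$ have $\sum pu\ge\int_0^1\varphi-\theta=\theta$. Collect such points one at a time until $\sum pu\ge\theta/4$.

Set $b=1$ on all collected points but the last, and $b=0$ on uncollected points. On the last point, choose $bp\in[\theta,p]$ so that $\sum bpu\in[\theta/4,3\theta/4]$. This is possible by continuity, since the choice $\theta$ gives a sum below $3\theta/4$ and the choice $p$ gives at least $\theta/4$. The sum $\sum bpz$ is either $0$ or at least $\theta$, so the error is at least $\frac18\int_0^1\varphi$.

**Step 2: the first term of $\Psi_m$.** In profile order, cut the points greedily into groups with $\sum u\in[1/4,3/4)$, leaving a remainder with $\sum u<1/4$. If $\varphi(j)>0$ for an integer $j\ge1$, then group $j$ exists and ends before position $j$. Its points therefore have $p\ge\varphi(j)$.

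Given a sign matrix $M$ with at most $m$ rows, set $b_i(x)=M_{ij}\varphi(j)/p(x)$ on group $j$, and $b_i=0$ elsewhere. Since $\sum z$ is an integer on each group,

$$e=My\quad\text{for some }y\text{ with }|y_j|\ge\varphi(j)/4.$$

Let the rows of $M$ be all sign patterns of length $d=\lfloor\log_2m\rfloor$. Then $\|e\|_\infty\ge\frac14\int_1^{d+1}\varphi$. As $d+1\ge L/2$, this or Step 1 gives error $\gtrsim\int_0^L\varphi$.

**Step 3: the second term of $\Psi_m$.** We combine a Kashin-type embedding with a block decomposition in the style of [14].

Suppose $L\le K\le m/256$. Let $d=\lceil K\rceil$ and $s=\lfloor\ln(m/(32d))\rfloor$. Then $1\le s\le L$ and $s\gtrsim\ln(em/K)$. There are $\xi_1,\dots,\xi_{32d}\in\{\pm1\}^d$ such that

$$\frac1{32d}\sum_l|\langle\xi_l,y\rangle|\ge\frac{\|y\|_2}3\quad\text{for all }y.$$

Indeed, for random signs and unit $y$, the left side has mean at least $1/\sqrt2$ by Khintchine's inequality. By symmetrization and contraction, its largest downward deviation over unit $y$ has mean at most $2/\sqrt{32}$.

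Split $[d]$ into residue classes modulo $s$. Form $M$ by flipping the signs of each $\xi_l$ on these classes in all $2^s$ ways. This uses $32d\,2^s\le m$ rows. By monotonicity of $\varphi$, each class $B$ has $\|y_B\|_2^2\ge\frac1{16s}\int_s^K\varphi^2$. Hence

$$\|My\|_\infty\ge\frac13\sum_B\|y_B\|_2\ge\frac1{12}\Big(s\int_L^K\varphi^2\Big)^{1/2}.$$

Now suppose $K>m/256$, so that $\ln(em/K)\le7$. If $m\ge512L$, then $\int_L^K\varphi^2\le512\int_L^{m/256}\varphi^2$, and the previous case applies. Otherwise $\int_L^K\varphi^2\le512L\varphi(L)^2\le512(\int_0^L\varphi)^2$, and Step 2 applies.

**Step 4: the statistical term.** We construct a prior under which a procedure that rarely departs from thresholding is biased, while one that departs often is noisy.

Write $\tau=\varphi(L)$, $\Gamma=\ln(1/\gamma)$, $r(x)=\min\{p(x),1/n\}$ and $q^2=pr$. The points with $v>0$ and $0<p\le\tau$ satisfy $L\sum uq^2\ge S_{m,n}^2$. Those with $np\le\gamma/100$ form the *rare class*. Split the others into $O(\Gamma)$ classes, on each of which $r$ varies by at most a factor of two. Some class $T$ then has

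$$Q:=\sum_Tuq^2\gtrsim S_{m,n}^2/(L\Gamma).$$

It suffices to prove $R_{m,n}\gtrsim\sqrt{LQ/\Gamma}$. If $Q\le1000L\tau^2$, then $\sqrt{LQ}\lesssim\Psi_m$ and we are done. Assume otherwise.

*The prior.* Let $\bar r=\max_Tr\le\tau$ and $\alpha(x)=r(x)/(2\bar r)$. Put $\mu=\sum_Tup\alpha=Q/(2\bar r)$. Set $\kappa(x)=2$ if $T$ is rare, and $\kappa(x)=6np(x)+\log_2(200/\gamma)$ otherwise. Take $b_i=0$ outside $T$. For $x\in T$, draw independently

$$\frac{1+b_i(x)}2\sim\mathrm{Beta}\big(\kappa(1+\alpha),\ \kappa(1-\alpha)\big).$$

Then $b_i(x)$ has mean $\alpha(x)$ and variance at most $1/(2\kappa(x))$. Given the sample, these variables are still independent with Beta laws. Let $\bar b$ be the posterior mean of $b_1$.

*A good event.* If $T$ is rare, call $x\in T$ *exposed* when it appears in the sample. Otherwise, call it exposed when it appears more than $\kappa(x)$ times. In both cases the probability of exposure is at most $\gamma\alpha/50$, and unexposed points have $\bar b\le4\alpha$:

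- If $T$ is rare, the probability is at most $np=2n\bar r\alpha$, and unexposed points have $\bar b=\alpha$.
- Otherwise $\alpha\ge1/4$, and Chernoff's bound gives probability at most $2^{-\kappa}\le\gamma/200$.

Thus $\sum_{\text{exposed}}p$ has mean at most $\mu/50$. Also $\sum_Tup\bar b$ has mean $\mu$ and variance at most $\sum_Tu^2p^2/(2\kappa)\le Q\le\mu^2/250$. By Markov's and Chebyshev's inequalities, with probability at least $1/2$,

$$\sum_{\text{exposed}}p\le\mu/4\qquad\text{and}\qquad\sum_Tup\bar b\ge3\mu/4.$$

Fix such a sample and the procedure's random choices. Let $Z$ be the set of unexposed points of $T$ with $z=1$, and let $Q_Z=\sum_Zq^2$.

*Case $Q_Z\le Q/16$.* The posterior mean of $e_1$ is at most $4\sum_Zp\alpha-\mu/2\le-\mu/4$. Moreover $\mu/4\ge\sqrt{LQ}$.

*Case $Q_Z>Q/16$.* On $Z$, both posterior parameters lie in $[\kappa/2,5\kappa/2]$. The posterior is therefore log-concave with variance $\gtrsim1/\kappa$. First and second moments of log-concave laws are comparable, so an independent copy $b_i'$ satisfies

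$$p\,\mathbb E|b_i-b_i'|\gtrsim p/\sqrt\kappa\gtrsim q/\sqrt\Gamma.$$

Also $z-u\ge1/2$ on $Z$. Symmetrization, Jensen's inequality and contraction now give, for independent signs $\xi_{ix}$,

$$\mathbb E\max_i|e_i|\gtrsim\Gamma^{-1/2}\,\mathbb E\max_i\Big|\sum_{x\in Z}\xi_{ix}q(x)\Big|.$$

Let $s=\lfloor\log_2m\rfloor+1\in[L/2,2L]$. Since $q^2\le\tau^2\le Q_Z/(2s)$, the set $Z$ contains $s$ disjoint blocks, each with $\sum q^2\ge Q_Z/(2s)$. By Jensen's and Khintchine's inequalities, the last expectation is at least $\sqrt{Q_Z/(4s)}$ times the expected maximum of $m$ independent absolute sums of $s$ signs. Each such sum equals $s$ with probability $2^{1-s}\ge1/m$, so this maximum has mean at least $s/2$. Hence $\mathbb E\max_i|e_i|\gtrsim\sqrt{LQ/\Gamma}$.

Averaging over the sample bounds the Bayes risk, and therefore $R_{m,n}$. In the two special cases of the theorem, one class suffices and $p/\sqrt\kappa\gtrsim q$, so no factor of $\Gamma$ is lost. □

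### A.2 Two Signing Lemmas

Call a random vector $\sigma$ *$\beta$-subgaussian* if $\mathbb Ee^{\langle w,\sigma\rangle}\le e^{\beta\|w\|_2^2}$ for all $w$.

**Claim 1.** *If $\mathbb E\cosh\langle w,\sigma\rangle\le Me^{\beta\|w\|_2^2}$ for all $w$, then $\sigma$ multiplied by an independent random sign is subgaussian, with a constant depending only on $M$ and $\beta$.*

*Proof.* For $\|w\|_2\ge1$, absorb $M$ into the exponent. For $t=\|w\|_2<1$, use $\cosh(ty)-1\le t^2(\cosh y-1)$ to get the bound $1+t^2Me^\beta$. □

We use the following result of Karingula and Lovett [9, Lemma 1.4], which simplifies the method of [8].

> If $P$ is a finitely supported distribution on $\mathbb R^d$ with mean $\mu$, and $d_{\rm TV}(P,P+6w_j)\le1/3$ for each of finitely many vectors $w_j$, then there are signs $\sigma_j$ such that $\mu+\sum_j\sigma_jw_j$ lies in the convex hull of the support of $P$.

In the next proof, the use of Fisher information follows [15], the Gaussian with a barrier follows [10], and the minimax step follows [16]. Zero rows are ignored throughout.

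**Lemma 1.** *Suppose a matrix $A$ with rows $a_i$ satisfies $\sum_ia_{ij}^2\exp(-1/\|a_i\|_2^2)\le1$ for every column $j$. Then there is an $O(1)$-subgaussian sign vector $\sigma$ that always satisfies $\|A\sigma\|_\infty\le120$.*

*Proof.* Let $\chi(y)$ equal $1$ for $|y|\le60$, equal $\cos^2(\pi(|y|-60)/120)$ for $60\le|y|\le120$, and vanish elsewhere. It is even, log-concave and $C^1$. Let $\zeta$ have density

$$\rho(\zeta)\propto e^{-\|\zeta\|_2^2/1800}\prod_i\chi(\langle a_i,\zeta\rangle).$$

By Prékopa's theorem, the density of $\langle w,\zeta\rangle$ is the $N(0,900\|w\|_2^2)$ density $G$ times an even log-concave factor. That factor is nonincreasing in $|y|$, so

$$\mathbb EF_w(\zeta)\le1,\qquad\text{where }F_w(\zeta)=e^{-450\|w\|_2^2}\cosh\langle w,\zeta\rangle.$$

For $w=a_i$, the factor is $\chi\psi$, with $\psi$ again even and nonincreasing in $|y|$. The function $-(\ln\chi)''$ vanishes for $|y|<60$ and equals $2(\pi/120)^2/\chi$ for $60<|y|<120$. Therefore

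$$\mathbb E\big[-(\ln\chi)''(\langle a_i,\zeta\rangle)\big]\le2\Big(\frac\pi{120}\Big)^2\frac{\int_{60}^{120}G\psi}{\int_0^{60}G\psi}\le2\Big(\frac\pi{120}\Big)^2e^{-2/\|a_i\|_2^2}.$$

On each line in coordinate direction $j$, the set $\{\rho>0\}$ is an interval at whose ends $\partial_j\rho$ tends to zero. Integrating by parts,

$$\int\frac{(\partial_j\rho)^2}\rho=\mathbb E[-\partial_j^2\ln\rho]\le\frac1{900}+2\Big(\frac\pi{120}\Big)^2<\frac1{400}.$$

Hence $\int|\partial_j\rho|\le1/20$. Shifting one coordinate by $6$ thus moves $\rho$ by at most $0.15$ in total variation.

Let $F$ be any finite convex combination of the functions $F_w$. Condition $\rho$ on the intersection of $\{F\le20\}$ with a centered cube, large enough that this event has probability at least $0.92$. The shift distances become at most $0.15+0.16<1/3$. Rounding to the grid of spacing $1/N$, for an integer $N$, preserves this bound and the zero mean.

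Apply the quoted lemma to the coordinate vectors. It gives a sign vector within $\ell^\infty$ distance $1/N$ of the closed convex set $\{\|A\zeta\|_\infty\le120,\ F\le20\}$. Letting $N\to\infty$ shows that this set contains a sign vector.

By the minimax theorem, for any finite set of vectors $w$, some law on $\{\sigma:\|A\sigma\|_\infty\le120\}$ has $\mathbb EF_w(\sigma)\le20$ for all of them. By compactness, one law works for every $w$. Apply Claim 1. □

From now on, a *level* is a number $s\in\{1,2,4,\dots\}$.

**Lemma 2.** *Let $\omega_i=\min\{1,\|a_i\|_2^2\}$. Suppose that $\sum_i\omega_i\le3m$ and that, for every row $i$ and level $s$,*

$$\sum_ja_{ij}^2\,\mathbf 1\{a_{ij}^2>e^s/m\}\le1/s.\tag{2}$$

*Then there is a $\beta$-subgaussian sign vector that always satisfies $\|A\sigma\|_\infty\le C_0$, where $\beta$ and $C_0$ are universal.*

*Proof.* The *load* of column $j$ is $\sum_ia_{ij}^2$. Let $J_1$ contain the columns of load at most $e^6$. For levels $s\ge2$, let $J_s$ contain those with load in $(e^{3s},e^{6s}]$.

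Entries with $a_{ij}^2\le e/m$ in rows with $\omega_i=1$ contribute at most $3e<9$ to each load. By (2), the squares of all other entries sum to at most $3m$. For $s\ge2$, the union $J_{\ge s}$ therefore has at most $3m/(e^{3s}-9)\le me^{-2s}$ columns. Using (2) again,

$$\sum_{j\in J_{\ge s}}a_{ij}^2\le1/s+e^{-s}\le2/s.\tag{3}$$

*The construction.* Sign the blocks in decreasing order of $s$. After block $s\ge2$, let $I_s$ be the set of rows whose running sum exceeds a constant $T$ in absolute value for the first time. If $|I_s|>me^{-2s}$, declare failure and give the remaining columns independent uniform signs.

Let $\alpha=e^{-4}$. As long as there is no failure, sign $J_s$ by applying Lemma 1 to the following rows, restricted to $J_s$:

1. the row $\alpha a_i$, for every $i$;
2. for each level $r>s$ and $i\in I_r$, the part of $a_i$ with $a_{ij}^2>e^r/m$, multiplied by $\alpha(r/s)^{1/4}$;
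3. for the same $r$ and $i$, the remaining part of $a_i$, with the same multiplier.

We check the hypothesis of Lemma 1 by bounding the contribution of each type.

- Type 1 contributes at most $\alpha^2e^6=e^{-2}$ if $s=1$. Otherwise, by (3), it contributes at most $\alpha^2e^{6s-s/(2\alpha^2)}\le\alpha^2$.
- Put $y=\sqrt{r/s}\ge1$. By (2), a row of type 2 has squared norm at most $\alpha^2/(sy)$. Since $ye^{-sy/\alpha^2}\le e^{-s/\alpha^2}$, these rows contribute at most $\alpha^2e^{6s-s/\alpha^2}\le\alpha^2$.
- Type 3 contributes at most $\alpha^2\sum_r|I_r|\sqrt r\,e^r/m\le\alpha^2\sum_r\sqrt r\,e^{-r}\le\alpha^2$.

The total is below one, as required.

*The error.* Let $B=120/\alpha$. Each block changes each row sum by at most $B$. For $i\in I_r$, a later block $s$ changes it by at most $2B(s/r)^{1/4}$. In the absence of failure, every final sum is therefore at most $T+B+2B\sum_{l\ge1}2^{-l/4}$ in absolute value.

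*The failure probability.* Each block is conditionally subgaussian given the earlier ones. So the whole vector is $\beta_0$-subgaussian for a universal $\beta_0$ that does not depend on $T$. Take $T^2=64\beta_0$. For $s\ge2$, row $i$ has squared norm at most $\min\{\omega_i,2/s\}$ on $J_{\ge s}$, and hence

$$\Pr\{i\in I_s\}\le2e^{-8/\omega_i-4s}\le2\omega_ie^{-4s}.$$

By Markov's inequality, failure has probability at most $\sum_{s\ge2}6e^{-2s}<1/2$. Conditioning on success at most doubles $\mathbb E\cosh\langle w,\sigma\rangle$. Apply Claim 1. □

### A.3 Choosing the Hash Function

An *array* is a map $V:\mathcal C\times[k]\to\mathbb R$. With $t$ uniform on $[k]$, write

$$\|V\|^2=\sum_c\mathbb E_tV(c,t)^2,\qquad\Delta_h(V)=\sum_c\big(V(c,h(c))-\mathbb E_tV(c,t)\big).$$

Call $V$ *$\lambda$-light* if $\|V\|_\infty\le\lambda/L$ and, for every level $s$,

$$\sum_c\mathbb E_t\big[V^2\,\mathbf 1\{V^2>\lambda^2e^s/m\}\big]\le\lambda^2/s.\tag{4}$$

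Lightness is preserved when $\lambda$ increases. The bound on $\|V\|_\infty$ makes (4) automatic for $s\ge L$.

**Lemma 3.** *If $V_i$ is $\lambda_i$-light for each $i\in[m]$, there is a random $h$ that always satisfies $|\Delta_h(V_i)|\lesssim\lambda_i$ for all $i$. Moreover, for every array $W$ with $\|W\|_\infty\le1/(8\beta)$,*

$$\mathbb Ee^{\Delta_h(W)}\le e^{8\beta\|W\|^2}.\tag{5}$$

*Proof.* We use repeated halving, as in [17], with extra rows that maintain (4). Rescale so that $\lambda_i=1$, and let $U_{i,s}=sV_i^2\mathbf 1\{V_i^2>e^s/m\}$. This vanishes for $s\ge L$, so

$$0\le U_{i,s}\le|V_i|\,\mathbf 1\{V_i^2>e^s/m\}.\tag{6}$$

Each cluster starts with all $k$ candidate values of $t$. When $d$ candidates per cluster remain, let $M_d(W)$ be the sum over clusters of the average of $W$ on the candidates. We maintain $M_d(U_{i,s})\le D$ for a constant $D\ge1$. Initially these quantities are at most one.

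Pair up the candidates within each cluster. Form a matrix with one column per pair $(c;t,t')$ and one row per array $W\in\{V_i,U_{i,s}\}$, with entries

$$\frac{W(c,t)-W(c,t')}{2\sqrt{Dd}}.$$

By (6), each entry is at most $\max\{|V_i(c,t)|,|V_i(c,t')|\}/\sqrt{Dd}$ in absolute value. The left side of (2) is thus at most $M_d(U_{i,s})/(Ds)\le1/s$. Likewise, the row of $U_{i,s}$ has squared norm at most $1/s$. The weights $\omega$ therefore sum to at most $m(1+\sum_s1/s)=3m$.

Apply Lemma 2. Keep $t$ when the sign is positive, and $t'$ otherwise. For every array $W$,

$$M_{d/2}(W)-M_d(W)=\frac1d\sum_{\text{pairs}}\sigma_{(c;t,t')}\big(W(c,t)-W(c,t')\big).\tag{7}$$

For the tracked arrays this is at most $2C_0\sqrt{D/d}$ in absolute value. The total change over all rounds is at most $5C_0\sqrt D$. Choosing $D\ge1+5C_0\sqrt D$ maintains the invariant. Let $h(c)$ be the last surviving candidate. Since $\Delta_h=M_1-M_k$, the first claim follows.

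For the second claim, (7) and subgaussianity give

$$\mathbb E\big[e^{M_{d/2}(W)}\mid\text{earlier rounds}\big]\le e^{M_d(W+2\beta W^2/d)}.$$

Define $W_1=W$ and $W_d=W_{d/2}+2\beta W_{d/2}^2/d$. If $\|W\|_\infty\le1/(8\beta)$, induction gives $0\le W_d-W\le8\beta W^2(1-1/d)\le|W|$. Iterating the last display yields

$$\mathbb Ee^{M_1(W)}\le e^{M_k(W_k)}\le e^{M_k(W)+8\beta\|W\|^2}.\qquad\square$$

### A.4 Fitted Hashing

We prove Theorem 2. Fix a metric and omit its index. Write $p_c,v_c$ for its cluster masses and variances, and put $Q=\sum_cv_c\min\{p_c^2,p_c/n\}$.

**The population array.** Let $f_t(x)=\mathbf 1\{f(x)\ge(2t-1)/2k\}$ and $g=\mathbb E_tf_t$. Then $g(x)$ is a multiple of $1/k$ nearest to $f(x)$. Hence $|g-f|\le\min\{1/2k,f,1-f\}$, which implies $g(1-g)\le2f(1-f)$. Define

$$V(c,t)=\mathbb E_{x\sim\mathcal D}\big[\mathbf 1\{\pi(x)=c\}\,b(x)(f_t(x)-g(x))\big].$$

We have $\mathbb E_tV(c,t)=0$, so

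$$\mathrm{err}(\hat f_h)\le1/2k+|\Delta_h(V)|.\tag{8}$$

Also $|V(c,t)|\le p_c$, and Jensen's inequality gives $\mathbb E_tV(c,t)^2\le2v_cp_c^2$. In particular $V$ vanishes where $v_c=0$, so $\|V\|_\infty\le\tau$.

We claim that $V$ is $2\lambda_0$-light, where $\lambda_0=L\tau+\Psi_m(\varphi)$. For a level $s<L$, take $K=me^{1-s}$. Then

$$\int_0^K\varphi^2\le L\tau^2+\Psi_m(\varphi)^2/s\le\lambda_0^2/s.$$

It follows that $\varphi(K)^2\le\lambda_0^2e^s/m$. Every cluster contributing to (4) therefore lies in $[0,K)$, and their total contribution is at most $2\lambda_0^2/s$. This proves the claim.

**The procedure.** Let $N_c$ count the examples in cluster $c$. If $N_c\le1$, set $\hat V(c,\cdot)=0$. Otherwise, let $\hat V(c,t)$ be the following value clipped to $[-\tau,\tau]$:

$$\frac1n\sum_{j:\pi(x_j)=c}\big(\ell(1,y_j)-\ell(0,y_j)\big)\big(f_t(x_j)-g(x_j)\big).$$

Draw $h$ by applying Lemma 3 to the $m$ arrays $\hat V$. For each nonzero array, use twice the infimum of the values $\lambda$ for which it is light.

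**Part (b).** Condition on the sample. Apply (5) to $\epsilon W$ and let $\epsilon\to0$ from both sides. This gives $\mathbb E\Delta_h(W)=0$ and $\mathbb E\Delta_h(W)^2\le16\beta\|W\|^2$ for every array $W$. The first identity gives uniform marginals. The second, with (8), gives the moment bound.

**The estimation error.** Now let $W=\hat V-V$, so $\|W\|_\infty\le2\tau$. We show that

$$\Pr\{\|W\|^2>80Q+16\tau^2y\}\le e^{-y}\quad\text{for all }y>0.\tag{9}$$

For $n=0$ this is immediate, so assume $n\ge1$.

The variables $Y_c=\mathbb E_tW(c,t)^2\le4\tau^2$ are independent given the counts. Clipping cannot increase them. If $N_c=j\ge2$, a bias–variance decomposition bounds the conditional mean of $Y_c$ by $2v_c[(j/n-p_c)^2+j/n^2]$. For every $j$, this conditional mean is thus at most $2v_c(F_c^+(j)+F_c^-(j))$, where

$$F_c^+(j)=\mathbf 1\{j\ge2\}\Big[\Big(\frac jn-p_c\Big)_+^2+\frac j{n^2}\Big],\qquad F_c^-(j)=p_c^2\mathbf 1\{j\le1\}+\Big(p_c-\frac jn\Big)_+^2.$$

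The first function is nondecreasing and the second is nonincreasing. Both have mean at most $5\min\{p_c^2,p_c/n\}$:

- We have $\mathbb EF_c^+\le2p_c/n$. Since $j^2+j\le3j(j-1)$ for $j\ge2$, also $\mathbb EF_c^+\le3p_c^2$.
- We have $F_c^-\le2p_c^2$. Chebyshev's inequality gives $\Pr\{N_c\le1\}\le4/(np_c)$, so also $\mathbb EF_c^-\le5p_c/n$.

Put $G_c^\pm=\min\{4\tau^2,2v_cF_c^\pm(N_c)\}$ and $\eta=1/(16\tau^2)$. Multinomial counts are negatively associated [18]. So for nonnegative functions of distinct counts, all monotone in the same direction, the mean of the product is at most the product of the means. Combining this with Cauchy–Schwarz and $e^a\le1+2a$ on $[0,1]$,

$$\mathbb Ee^{\eta\|W\|^2}\le\mathbb Ee^{2\eta\sum_c(G_c^++G_c^-)}\le\prod_\pm\Big(\prod_c\mathbb Ee^{4\eta G_c^\pm}\Big)^{1/2}\le e^{80\eta Q}.$$

Markov's inequality proves (9).

**Part (a).** Let $\lambda=\max\{2\lambda_0,\sqrt L\|W\|\}$. For any $\theta>0$, pointwise,

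$$\hat V^2\,\mathbf 1\{\hat V^2>9\lambda^2\theta\}\le4V^2\,\mathbf 1\{V^2>\lambda^2\theta\}+4W^2.\tag{10}$$

Taking $\theta=e^s/m$ for $s<L$ shows that $\hat V$ is $3\lambda$-light. Hence, always,

$$|\Delta_h(\hat V)|\lesssim L\tau+\Psi_m(\varphi)+\sqrt L\|W\|.$$

Given all the samples, $W$ is a fixed array, so (5) applies to its small multiples. Chernoff's method gives $|\Delta_h(W)|\lesssim\sqrt y\|W\|+\tau y$ with conditional probability at least $1-2e^{-y}$.

Take $y=\ln(4m/\delta)\in[L,2\Lambda]$. Since $\Delta_h(V)=\Delta_h(\hat V)-\Delta_h(W)$, these bounds and (9) give

$$|\Delta_h(V)|\lesssim\Lambda\tau+\Psi_m(\varphi)+\sqrt{\Lambda Q}$$

except with probability $3\delta/(4m)$. Equation (8) and a union bound over the metrics finish the proof. □

### A.5 Thresholding + Hashing

The lower bound in Theorem 3 is Theorem 1. For the upper bound, let $\tau=\varphi(L)$. The points with $p>\tau$ occupy a subset of $[0,L)$ in the profile. Thresholding them changes any metric by at most $\sum_{p>\tau}pu\le2\int_0^L\varphi$. If $\tau=0$, we are done.

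Otherwise, the resulting classifier has a profile $\varphi'\le\min\{\varphi,\tau\}$. Apply Theorem 2 with singleton clusters and $\tau_i=\tau$. The procedure does not depend on $\delta$, so we may integrate its tail bound. This gives expected maximum error at most $1/2k$ plus a constant times

$$L\tau+\Psi_m(\varphi')+\Big(L\int\min\{\varphi'^2,\varphi'/n\}\Big)^{1/2}\le2L\tau+\Psi_m(\varphi)+S_{m,n}(\varphi).$$

Use $L\tau\le\int_0^L\varphi$ and let $k\to\infty$.

The formula for $n=0$ follows from the last sentence of Theorem 1, because $S_{m,0}$ dominates the second term of $\Psi_m$. The limit follows because $R_{m,n}$ is nonincreasing in $n$ and $S_{m,n}\to0$. □

### A.6 Time and Storage

**Time.** Replace the conditions (4) by the single condition

$$\sum_c\mathbb E_t\big[V^2\mathbf 1\{V^2>\lambda^2/(Lm)\}\big]\le\lambda^2/L.$$

The population array is light in this sense once $\lambda\ge L\tau$ and $\lambda^2\ge2L\int_0^m\varphi^2$, since then $\varphi(m)^2\le\lambda^2/(Lm)$. Inequality (10) transfers lightness to $\hat V$ as before. The infimal $\lambda$ for $\hat V$ is found within a factor of two by $O(\log(2|\mathcal C|))$ doublings, starting from $L\|\hat V\|_\infty$.

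In Lemma 3, track only $V_i$ and $U_i=LV_i^2\mathbf 1\{V_i^2>1/(Lm)\}\le|V_i|$. Each round then has $2m$ rows. By the same computation, the entries of a row with square above $1/(Lm)$ have squared sum at most $1/L$. The remaining entries form columns $a^j$ with $\|a^j\|_2^2\le2/L$.

Given vectors of norm at most one, the Gram–Schmidt walk [19] samples signs in polynomial time whose signed sum is $O(1)$-subgaussian. Apply it to $(\mathbf e_j,\sqrt L\,a^j)/\sqrt3$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $\sigma$ is $O(1)$-subgaussian and each row sum is $O(1/L)$-subgaussian. All $2m$ sums are therefore $O(1)$ with probability at least $1/2$. Repeat until this happens, and apply Claim 1. This supplies the conclusion of Lemma 2, and the rest of the proof is unchanged.

**Storage.** Every $\hat V$ vanishes on the clusters that are not stored, so apply Lemma 3 only to the stored ones. Given the sample, the other clusters contribute a sum of centered terms bounded by $\tau$, with total variance at most $\|W\|^2$. Its moment of order $2\lceil\Lambda\rceil$ is the same as under full independence. By Bernstein's moment bound and Markov's inequality, the sum is $O(\sqrt\Lambda\|W\|+\Lambda\tau)$ except with probability $e^{-2\Lambda}\le\delta/(4m)$. This fits within the error and failure bounds of Appendix A.4. □
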